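# A short proof of the central limit theorem for the eigenvalues of stochastic blockmodel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang (2018) proved that the outlying adjacency eigenvalues of a stochastic blockmodel graph, or of any generalized random dot product graph with simple limiting spectrum, are asymptotically jointly normal about the eigenvalues of the edge probability matrix. We deduce this theorem from one step of the power method and one variance bound. The proof uses no resolvent, series expansion or exponential concentration inequality.

## 1. Introduction

The spectrum of an $n\times n$ symmetric matrix with independent, bounded, centered entries lives on the scale $\sqrt n$ of the semicircle law (Wigner, 1955). An adjacency matrix is not centered, and its mean creates a few eigenvalues of order $n$. For Erdős–Rényi graphs there is just one, and its fluctuations are of constant order.

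**Theorem 1** (Füredi and Komlós, 1981). *Fix $\rho\in(0,1)$, and let $\mathbf A$ be a symmetric $n\times n$ matrix whose entries $a_{st}$, $s\le t$, are independent $\mathrm{Bernoulli}(\rho)$ variables. Its largest eigenvalue $\hat\lambda_1$ satisfies*
$$\hat\lambda_1-n\rho\overset{\mathrm d}{\longrightarrow}\mathcal N\bigl(1-\rho,\;2\rho(1-\rho)\bigr).$$

The stochastic blockmodel of Holland et al. (1983) allows several types of vertices, and hence several such eigenvalues.

**Definition 1.** Let $\boldsymbol\pi$ be a positive probability vector of length $K$ and let $\mathbf B\in[0,1]^{K\times K}$ be symmetric. In a *stochastic blockmodel graph*, the vertices receive independent labels $\tau_1,\dots,\tau_n$ with law $\boldsymbol\pi$. Given the labels, the entries $a_{st}=a_{ts}$, $s\le t$, are independent Bernoulli variables with means $\mathbf B_{\tau_s\tau_t}$.

Write $\mathbf P$ for the matrix of these means and $\mathbf W=\mathbf A-\mathbf P$ for the noise. Tang (2018) extended Theorem 1 to this model and to more general low-rank models; see also Athreya et al. (2022). His proof expands the resolvent of $\mathbf W$ in a Neumann series. It also uses the bound $\|\mathbf W\|=O_{\mathbb P}(\sqrt n)$, the Davis–Kahan theorem and a log-Sobolev concentration inequality.

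Related limit theorems of Chakrabarty et al. (2020), Fan et al. (2022) and Bhattacharya et al. (2026) likewise rest on resolvent expansions. For a single eigenvalue of a graph sampled from a graphon, Chatterjee and Huang (2024) analyze a resolvent equation, while Aalipur (2026) combines perturbation expansions with the matrix Bernstein inequality. These works reach settings that we do not consider, such as sparse graphs and infinite rank.

This paper gives a shorter proof of Tang's theorem. If $\mathbf P\boldsymbol u=\lambda\boldsymbol u$, with $\boldsymbol u$ a unit vector and $\lambda$ of order $n$, then $\boldsymbol z=\mathbf A\boldsymbol u/\lambda$ has a residual $(\mathbf A-\lambda\mathbf I)\boldsymbol z$ of constant order. The eigenvalue shift is, up to a negligible error, the component of this residual along $\boldsymbol u$. The norm of $\mathbf W$ serves only to separate the eigenvalues, so $\|\mathbf W\|=o_{\mathbb P}(n)$ suffices. One variance computation then supplies the norm bound, the residual bound and the concentration of the bias.

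The ingredients have precedents. Taking one step of the power method goes back to the rank-one argument of Füredi and Komlós (1981), and was used for eigenvectors by Athreya et al. (2016) and Abbe et al. (2020). Estimating eigenvalues and eigenvectors through residuals is classical (Kato, 1949; Davis and Kahan, 1970). Cape et al. (2017) did so for random graphs with $\boldsymbol u$ itself as the test vector, which gives concentration but not the limit law. Moments of bilinear forms in $\mathbf W^2$ appear in Fan et al. (2022). The two quadratic forms in Eq. (3.1) below, and the evaluation of the limiting mean and covariance, are as in Tang (2018). Our contribution is the short route to those forms and to their control.

## 2. Main results

We work with the following model (Young and Scheinerman, 2007; Rubin-Delanchy et al., 2017).

**Definition 2** (Generalized random dot product graph). Let $d=p+q$ with $p\ge1$ and $q\ge0$, and let $\mathbf I_{p,q}=\mathrm{diag}(\mathbf I_p,-\mathbf I_q)$. Let $F$ be a distribution on $\mathbb R^d$ such that $x^\top\mathbf I_{p,q}y\in[0,1]$ for all $x,y$ in its support. Draw $X_1,\dots,X_n$ independently from $F$, let $\mathbf X$ have rows $X_s^\top$, and put $\mathbf P=\mathbf X\mathbf I_{p,q}\mathbf X^\top$. We write $(\mathbf X,\mathbf A)\sim\mathrm{GRDPG}(F)$ if $\mathbf A$ is symmetric and, given $\mathbf X$, its entries $a_{st}$, $s\le t$, are independent Bernoulli variables with means $\mathbf P_{st}$.

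Let $X,X'$ be independent with law $F$. As in Tang (2018), the model is taken to be $d$-dimensional, meaning that the support of $F$ contains a basis $y_1,\dots,y_d$ of $\mathbb R^d$. The support is then bounded, because the linear isomorphism $x\mapsto(x^\top\mathbf I_{p,q}y_k)_{k\le d}$ maps it into $[0,1]^d$. Thus $F$ has all moments, and $\Delta=\mathbb E[XX^\top]$ is invertible.

**Remark.** A blockmodel with $\mathbf B$ of rank $d$ is a special case. Factor $\mathbf B=\mathbf N\mathbf I_{p,q}\mathbf N^\top$ with $\mathbf N\in\mathbb R^{K\times d}$, and let $F$ give mass $\pi_k$ to the $k$-th row of $\mathbf N$.

Let $\theta_1\ge\dots\ge\theta_d$ be the eigenvalues of $\Delta^{1/2}\mathbf I_{p,q}\Delta^{1/2}$, with orthonormal eigenvectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_d$. They are non-zero, and they are also the eigenvalues of $\Delta\mathbf I_{p,q}$. Put
$$\phi_i(x)=\boldsymbol\xi_i^\top\Delta^{-1/2}x,\qquad g(x,y)=x^\top\mathbf I_{p,q}y\,\bigl(1-x^\top\mathbf I_{p,q}y\bigr).$$
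Let $\lambda_1\ge\dots\ge\lambda_d$ and $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the $d$ eigenvalues of largest modulus of $\mathbf P$ and of $\mathbf A$. Let $\boldsymbol u_i=(u_{is})_{s\le n}$ be orthonormal eigenvectors of $\mathbf P$ for the $\lambda_i$.

**Remark.** Tang lists these eigenvalues by decreasing modulus. We shall see that $\lambda_i/n$ and $\hat\lambda_i/n$ both tend to $\theta_i$. So if the $|\theta_i|$ are distinct, the two labelings differ by one fixed permutation with probability tending to one. If $\theta_i=-\theta_j$, the modulus does not distinguish the two limits, and the eigenvalues must be matched by sign, as they are here.

**Theorem 2** (Tang, 2018). *Let $(\mathbf X,\mathbf A)\sim\mathrm{GRDPG}(F)$ be $d$-dimensional, and suppose that the eigenvalues of $\Delta\mathbf I_{p,q}$ are simple. Define*
$$\eta_i=\theta_i^{-1}\,\mathbb E\bigl[\phi_i(X)^2g(X,X')\bigr],\tag{2.1}$$
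$$\Gamma_{ij}=2\,\mathbb E\bigl[\phi_i(X)\phi_j(X)\,\phi_i(X')\phi_j(X')\,g(X,X')\bigr].\tag{2.2}$$
*Then, as $n\to\infty$,*
$$(\hat\lambda_1-\lambda_1,\dots,\hat\lambda_d-\lambda_d)\overset{\mathrm d}{\longrightarrow}\mathrm{MVN}(\boldsymbol\eta,\boldsymbol\Gamma).$$

The matrix $\boldsymbol\Gamma$ may be singular. To recover Tang's form of the parameters, put $\mu=\mathbb E[X]$ and $f_{ij}=\phi_i(X)\phi_j(X)=\boldsymbol\xi_i^\top\Delta^{-1/2}XX^\top\Delta^{-1/2}\boldsymbol\xi_j$. Expanding $g$ and using independence gives
$$\eta_i=\theta_i^{-1}\,\mathbb E\bigl[f_{ii}\,(X^\top\mathbf I_{p,q}\mu-X^\top\mathbf I_{p,q}\Delta\mathbf I_{p,q}X)\bigr],$$
$$\Gamma_{ij}=2\,\mathbb E[f_{ij}X]^\top\mathbf I_{p,q}\,\mathbb E[f_{ij}X]-2\,\mathrm{tr}\Bigl(\bigl(\mathbb E[f_{ij}XX^\top]\,\mathbf I_{p,q}\bigr)^2\Bigr).$$
For random dot product graphs, where $q=0$, one has $\phi_i(x)=\theta_i^{-1/2}\boldsymbol\xi_i^\top x$. If moreover $d=1$ and $F$ is the point mass at $\sqrt\rho$, then $\theta_1=\rho$, $\phi_1(X)=1$ and $g(X,X')=\rho(1-\rho)$, and we obtain Theorem 1.

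The same argument, with one extra estimate, handles Tang's companion result on repeated eigenvalues.

**Theorem 3.** *Let $(\mathbf X,\mathbf A)\sim\mathrm{GRDPG}(F)$ be $d$-dimensional, with no assumption on multiplicities. For $i\le d$ put*
$$\tilde\eta_i=\lambda_i^{-1}\sum_{s,t}u_{is}^2\,g(X_s,X_t),\qquad \sigma_i^2=2\sum_{s,t}u_{is}^2u_{it}^2\,g(X_s,X_t).\tag{2.3}$$
*Then*
$$\hat\lambda_i-\lambda_i-\tilde\eta_i=\boldsymbol u_i^\top(\mathbf A-\mathbf P)\boldsymbol u_i+O_{\mathbb P}(n^{-1/2}).\tag{2.4}$$
*If $n\sigma_i^2\to\infty$ in probability, then $(\hat\lambda_i-\lambda_i-\tilde\eta_i)/\sigma_i\overset{\mathrm d}{\longrightarrow}\mathcal N(0,1)$.*

Tang states the last conclusion without a condition on $\sigma_i$. Some condition is needed, since $\sigma_1=0$ for the complete graph. Ours holds in particular when the edge probabilities stay away from $0$ and $1$, because $\sigma_i^2\ge2\min_{s,t}g(X_s,X_t)$. Theorem 2 needs no such condition.

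## 3. Proof of Theorem 2 and Theorem 3

Besides standard limit theorems, we use Weyl's inequality: the $k$-th largest eigenvalues of two symmetric matrices differ by at most the spectral norm $\|\cdot\|$ of their difference.

Take the latent positions from one infinite i.i.d. sequence. Almost surely they lie in the support of $F$ and all their empirical moments converge to those of $F$. We condition on such a sequence, so that only $\mathbf W=\mathbf A-\mathbf P=(w_{st})$ is random. The resulting limit laws and $O_{\mathbb P}$ bounds also hold unconditionally, by dominated convergence.

We have $\Delta_n=\mathbf X^\top\mathbf X/n\to\Delta$. For large $n$, the matrix $\mathbf Q=n^{-1/2}\mathbf X\Delta_n^{-1/2}$ has orthonormal columns and $\mathbf P=n\mathbf Q\,\Delta_n^{1/2}\mathbf I_{p,q}\Delta_n^{1/2}\,\mathbf Q^\top$. Hence $\mathbf P=\sum_{j\le d}\lambda_j\boldsymbol u_j\boldsymbol u_j^\top$ and $\lambda_j/n\to\theta_j\ne0$.

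Theorem 2 follows, by Slutsky's theorem, from the three statements
$$\hat\lambda_i-\lambda_i=\boldsymbol u_i^\top\mathbf W\boldsymbol u_i+\lambda_i^{-1}\boldsymbol u_i^\top\mathbf W^2\boldsymbol u_i+O_{\mathbb P}(n^{-1/2}),\tag{3.1}$$
$$\lambda_i^{-1}\boldsymbol u_i^\top\mathbf W^2\boldsymbol u_i=\tilde\eta_i+O_{\mathbb P}(n^{-1/2}),\tag{3.2}$$
$$\bigl(\tilde\eta_i+\boldsymbol u_i^\top\mathbf W\boldsymbol u_i\bigr)_{i\le d}\overset{\mathrm d}{\longrightarrow}\mathrm{MVN}(\boldsymbol\eta,\boldsymbol\Gamma).\tag{3.3}$$
The first two rest on a variance bound, which we prove first: for deterministic unit vectors $\boldsymbol x,\boldsymbol y$,
$$\mathrm{Var}(\boldsymbol x^\top\mathbf W^k\boldsymbol y)\le2n^{k-1},\qquad k=1,2.\tag{3.4}$$

**Proof of Eq. (3.4).** The variables $w_{st}$, one for each edge or loop $\{s,t\}$, are independent, centered and bounded by $1$. Distinct monomials of degree two in them are uncorrelated. Indeed, if they share no variable, they are independent. Otherwise they can be written as $ab$ and $ac$ with the variable $b$ different from $a$ and $c$, and then $ab$ and $a^2bc$ both have mean zero.

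In the sum
$$\boldsymbol x^\top\mathbf W^2\boldsymbol y=\sum_{s,\ell,t}x_sy_t\,w_{s\ell}w_{\ell t}$$
each monomial occurs at most twice. For two distinct edges, $\ell$ must be their common vertex and only their order is free. For a repeated edge, only the choice of $\ell$ among its ends is free. Since $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$, the variance is at most $2\sum_{s,\ell,t}x_s^2y_t^2=2n$. Likewise each variable occurs at most twice in $\sum_{s,t}x_sy_tw_{st}$, which gives the case $k=1$. ∎

The matrix $\mathbf D=\mathbb E[\mathbf W^2]$ is diagonal, with $\mathbf D_{ss}=\sum_tg(X_s,X_t)\in[0,n]$. Sum Eq. (3.4) with $k=2$ over $\boldsymbol x$ in the standard basis, and then sum the result over $\boldsymbol y$ in that basis. This gives
$$\mathbb E\|\mathbf W^2\boldsymbol y\|^2\le\|\mathbf D\boldsymbol y\|^2+2n^2\le3n^2,\qquad \mathbb E\|\mathbf W\|^4\le\mathbb E\|\mathbf W^2\|_F^2\le3n^3.\tag{3.5}$$

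**Proof of Eq. (3.1).** Fix $i$ and drop it from the notation. Let $\delta$ be the distance from $\lambda$ to the $n-1$ eigenvalues of $\mathbf A$ other than $\hat\lambda$. By Eq. (3.5), $\|\mathbf W\|=o_{\mathbb P}(n)$. By Weyl's inequality, with probability tending to one, each $\hat\lambda_j$ is within $\|\mathbf W\|$ of $\lambda_j$ and the remaining eigenvalues of $\mathbf A$ are within $\|\mathbf W\|$ of $0$. The $\theta_j$ are distinct and non-zero, so $1/\delta=O_{\mathbb P}(n^{-1})$.

Define
$$\boldsymbol z=\lambda^{-1}\mathbf A\boldsymbol u=\boldsymbol u+\lambda^{-1}\mathbf W\boldsymbol u,\qquad \boldsymbol r=(\mathbf A-\lambda\mathbf I)\boldsymbol z.$$
Since $(\mathbf A-\lambda\mathbf I)\boldsymbol u=\mathbf W\boldsymbol u$, we have
$$\boldsymbol r=\lambda^{-1}\mathbf A\mathbf W\boldsymbol u=\sum_{j\le d}\frac{\lambda_j}{\lambda}\,(\boldsymbol u_j^\top\mathbf W\boldsymbol u)\,\boldsymbol u_j+\lambda^{-1}\mathbf W^2\boldsymbol u.\tag{3.6}$$
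Eqs. (3.4) and (3.5), together with $\|\mathbf W\boldsymbol u\|^2\le\|\mathbf W^2\boldsymbol u\|$, give
$$\|\boldsymbol r\|=O_{\mathbb P}(1),\qquad\|\boldsymbol z-\boldsymbol u\|=O_{\mathbb P}(n^{-1/2}).\tag{3.7}$$

Let $\hat{\boldsymbol z}$ be the orthogonal projection of $\boldsymbol z$ onto an eigenvector of $\mathbf A$ for $\hat\lambda$. Writing $\boldsymbol z$ in an orthonormal eigenbasis of $\mathbf A$ shows that
$$\delta\,\|\boldsymbol z-\hat{\boldsymbol z}\|\le\|\boldsymbol r\|,\qquad(\hat\lambda-\lambda)\,\|\hat{\boldsymbol z}\|^2=\hat{\boldsymbol z}^\top\boldsymbol r.\tag{3.8}$$
The inequality and Eq. (3.7) yield $\|\hat{\boldsymbol z}-\boldsymbol u\|=O_{\mathbb P}(n^{-1/2})$. The identity then yields
$$\hat\lambda-\lambda=\boldsymbol u^\top\boldsymbol r+O_{\mathbb P}(n^{-1/2}).$$
Finally, $\boldsymbol u^\top\boldsymbol r=\boldsymbol u^\top\mathbf W\boldsymbol u+\lambda^{-1}\boldsymbol u^\top\mathbf W^2\boldsymbol u$ by Eq. (3.6). ∎

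**Proof of Eq. (3.2).** The left side has mean $\lambda_i^{-1}\boldsymbol u_i^\top\mathbf D\boldsymbol u_i=\tilde\eta_i$. By Eq. (3.4), its variance is at most $2n/\lambda_i^2=O(n^{-1})$. ∎

**Proof of Eq. (3.3).** We have $\boldsymbol u_i=\mathbf Q\boldsymbol v_i$, where $\boldsymbol v_i$ is a unit eigenvector of $\Delta_n^{1/2}\mathbf I_{p,q}\Delta_n^{1/2}$ for $\lambda_i/n$. Thus $\sqrt n\,u_{is}=\boldsymbol v_i^\top\Delta_n^{-1/2}X_s$, which is bounded uniformly in $s$ and large $n$. Since $\theta_i$ is simple, the only possible limit points of $\boldsymbol v_i$ are $\pm\boldsymbol\xi_i$, and we choose signs so that $\boldsymbol v_i\to\boldsymbol\xi_i$. Then $\sqrt n\,u_{is}$ is a linear function of $X_s$ whose coefficients converge to those of $\phi_i$. As $g$ is a polynomial, convergence of the empirical moments gives
$$\tilde\eta_i\to\eta_i,\qquad2\sum_{s,t}u_{is}u_{js}u_{it}u_{jt}\,g(X_s,X_t)\to\Gamma_{ij}.$$

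Fix $\boldsymbol c\in\mathbb R^d$ and put $h_{st}=\sum_ic_iu_{is}u_{it}$. Then
$$\sum_ic_i\,\boldsymbol u_i^\top\mathbf W\boldsymbol u_i=\sum_{s<t}2h_{st}w_{st}+\sum_sh_{ss}w_{ss}\tag{3.9}$$
is a sum of independent centered terms that are uniformly $O(n^{-1})$. Its variance is
$$2\sum_{s,t}h_{st}^2\,g(X_s,X_t)+O(n^{-1})\longrightarrow\boldsymbol c^\top\boldsymbol\Gamma\boldsymbol c.$$
The sum therefore converges in law to $\mathcal N(0,\boldsymbol c^\top\boldsymbol\Gamma\boldsymbol c)$, by the Lindeberg–Feller theorem if this variance is positive and by Chebyshev's inequality if it is zero. The Cramér–Wold device gives Eq. (3.3), and Theorem 2 is proved. ∎

**Proof of Theorem 3.** Probabilities are now unconditional. In the proofs of Eqs. (3.1) and (3.2), simplicity was used only to bound $1/\delta$, and Eq. (3.8) needs no more than $1/\delta=O_{\mathbb P}(n^{-1/2})$. We show below that
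$$(\lambda_j-\lambda_{j+1})^{-1}=O_{\mathbb P}(n^{-1/2}),\qquad j<d.\tag{3.10}$$

Assume this for the moment. By the spectral theorem and Eq. (3.7), $\mathbf A$ has an eigenvalue within $\|\boldsymbol r\|/\|\boldsymbol z\|=O_{\mathbb P}(1)$ of each $\lambda_j$. With probability tending to one, these $d$ eigenvalues are distinct, are ordered as the $\lambda_j$ are, and exceed $\|\mathbf W\|$ in modulus. They are then $\hat\lambda_1,\dots,\hat\lambda_d$, and all other eigenvalues have modulus at most $\|\mathbf W\|$. So $\hat\lambda_j-\lambda_j=O_{\mathbb P}(1)$ for all $j$, and Eq. (3.10) gives $1/\delta=O_{\mathbb P}(n^{-1/2})$. This proves Eq. (2.4).

Suppose that $n\sigma_i^2\to\infty$ in probability. By passing to subsequences we may assume that this holds almost surely. The error in Eq. (2.4) is $o_{\mathbb P}(\sigma_i)$. Given the latent positions, Eq. (3.9) writes $\boldsymbol u_i^\top\mathbf W\boldsymbol u_i/\sigma_i$ as a sum of independent centered terms of size $O(1/(n\sigma_i))$, with total variance $1+O(1/(n\sigma_i^2))$. The Lindeberg–Feller theorem gives the normal limit. ∎

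**Proof of Eq. (3.10).** Only the case $\theta_j=\theta_{j+1}=\theta$ needs an argument. Let $\mathcal S=\{k:\theta_k=\theta\}$ and $m=|\mathcal S|$. We first derive the limit law of $(\lambda_k)_{k\in\mathcal S}$, a finite-rank case of a theorem of Koltchinskii and Giné (2000) that Tang also uses. We then check that the limit has no ties.

Put $\phi=(\phi_1,\dots,\phi_d)^\top$, $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_d)$ and $\mathbf C_n=n^{-1}\sum_s\phi(X_s)\phi(X_s)^\top$. Since $x^\top\mathbf I_{p,q}y=\phi(x)^\top\Theta\phi(y)$, the $\lambda_k/n$ are the eigenvalues of $\mathbf C_n^{1/2}\Theta\mathbf C_n^{1/2}$. Write this matrix as $\Theta+n^{-1/2}\mathbf H_n$. We have $\mathbb E[\mathbf C_n]=\mathbf I$, so $\sqrt n(\mathbf C_n-\mathbf I)$ converges in law to a centered Gaussian matrix $\mathbf G$. Hence $\mathbf H_n$ converges in law to $(\mathbf G\Theta+\Theta\mathbf G)/2$. By Skorokhod's representation we may take this last convergence to be pointwise.

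The matrices $\mathbf L_n=\mathrm{diag}\bigl(\sqrt n(\lambda_k/n-\theta)\bigr)_{k\in\mathcal S}$ are then bounded, by Weyl's inequality. The $d\times m$ matrix $\mathbf V_n$ of corresponding orthonormal eigenvectors satisfies
$$\sqrt n\,(\Theta-\theta\mathbf I)\mathbf V_n+\mathbf H_n\mathbf V_n=\mathbf V_n\mathbf L_n.$$
Let $(\mathbf V,\mathbf L)$ be any limit point of $(\mathbf V_n,\mathbf L_n)$. The equation forces the rows of $\mathbf V$ outside $\mathcal S$ to vanish, so the remaining rows form an orthogonal matrix $\mathbf V_{\mathcal S}$. It also gives $\theta\Psi\mathbf V_{\mathcal S}=\mathbf V_{\mathcal S}\mathbf L$, where $\Psi$ is the $\mathcal S\times\mathcal S$ block of $\mathbf G$. Thus the diagonal of $\mathbf L_n$ converges to the ordered eigenvalues of $\theta\Psi$. It remains to show that these are almost surely distinct.

Let $\psi=(\phi_k)_{k\in\mathcal S}$. The Gaussian matrix $\Psi$ has the covariance of $\psi(X)\psi(X)^\top-\mathbf I$, so it has a density on the space
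$$\mathcal V=\mathrm{span}\{\psi(x)\psi(x)^\top-\mathbf I:\ x\in\operatorname{supp}F\}.$$
Choose $x_1,\dots,x_m$ in the support with $\psi(x_1),\dots,\psi(x_m)$ linearly independent. For successively small enough $c_1,\dots,c_m>0$, the matrix $\sum_kc_k\psi(x_k)\psi(x_k)^\top$ has $m$ distinct eigenvalues. Indeed, each new term raises the rank by one, so it creates one small positive eigenvalue while moving the earlier ones arbitrarily little. Subtracting $\sum_kc_k\mathbf I$ gives an element of $\mathcal V$ with distinct eigenvalues. The discriminant of the characteristic polynomial is therefore a non-zero polynomial on $\mathcal V$, and it vanishes at $\Psi$ with probability zero. ∎
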